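# Rank Nets: Covering a Point Set with Triple Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable methods for ordinal embedding often begin by choosing a few well-spread anchors. Without distances, the natural way to judge such a choice is by rank. Call a set of anchors a *$k$-net* if each of the $n$ objects is among the $k$ nearest to some anchor. A $k$-net needs at least $m=n/k$ anchors. The farthest-rank-first traversal (FRFT) of Anderton [2017] is the greedy algorithm for this objective. We ask whether it finds a small net, and what a small net costs.

We answer both questions for arbitrary point sets in a fixed dimension. Although $O(m)$ anchors always suffice, FRFT can use $\Omega(n)$, even on the line. The best traversal that sees only the rankings from its own anchors uses $\Theta(m\log k)$ in the worst case. A small randomized change to FRFT attains this bound.

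Our main result concerns algorithms that may ask any triple. We find a $k$-net of $O(m)$ anchors using $O(n\log m+m^2\log^2 m)$ comparisons, and prove that $\Omega(n+m^2)$ are necessary in the plane. Up to logarithmic factors, rank nets therefore have linear cost down to $k=\sqrt n$, and not below it.

## 1 Introduction

Many algorithms for clustering, search and embedding represent a large collection by a small subset. When distances are known, the standard choice is the farthest-first traversal of Gonzalez [1985]. Each of its prefixes has at most twice the optimal covering radius.

Anderton [2017, Section 2.3.1] gives an ordinal counterpart, for use when we can only ask whether $a$ is closer to $b$ or to $c$. His FRFT sorts the collection from each anchor and then adds the object whose best rank is worst. It works well in his experiments, and he suggests that its behavior deserves analysis. We study the quantity it greedily reduces: how far down the anchors' lists one must read before every object has appeared. This raises three questions.

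1. (Ordinal Geometry) How many anchors does a $k$-net need?
2. (Traversal) How many does FRFT use, and can another rule do better with the same information?
3. (Active Learning) How many comparisons does it take to find a small $k$-net?

The first has a classical answer, which serves as our baseline. To our knowledge, the other two have not been studied without a regularity assumption on the data. Table 1 gives the answers.

Table 1: Worst-case bounds in fixed dimension, with $m=n/k$. Here $\Delta_k$ is the ratio between the largest and smallest radii of $k$-point neighborhoods.

| Quantity | Bound | Source |
|---|---|---|
| Anchors in the best net | $\Theta(m)$ | Proposition 1 |
| Anchors used by FRFT | $\Theta(m\min\{k,1+\log\Delta_k\})$ | Theorem 1 |
| Anchors used by the best traversal | $\Theta(m\log k)$ | Theorem 2 |
| Comparisons sufficient for $O(m)$ anchors | $O(n\log m+m^2\log^2m)$ | Theorem 3 |
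| Comparisons necessary for $n/8$ anchors, $d\ge2$ | $\Omega(n+m^2)$ | Theorem 4 |

### 1.1 Mathematical Preliminaries and Notation

The input is a set $X^n$ of $n$ points in $\mathbb R^d$, with Euclidean distance $\delta$. An algorithm knows $d$ and the object identifiers. A *comparison* at $a$ reveals whether $\delta(a,b)<\delta(a,c)$. Answers are correct, and we assume there are no ties. Our examples with integer coordinates are understood to be slightly perturbed to remove ties. Constants in asymptotic notation depend only on $d$.

The *rank* $r_a(x)$ is the number of points closer to $a$ than $x$ is, so $r_a(a)=0$. For a set $N$ of anchors, the *score* of $x$ is $\min_{a\in N}r_a(x)$, or $n$ if $N$ is empty. The largest score is the *covering rank*. We call $N$ a *$k$-net* if its covering rank is less than $k$.

Unless stated otherwise, $2\le k\le n/2$ and $m=n/k$. Let $B_k(a)$ be the smallest closed ball centered at $a$ that contains $k$ points. Let $\Delta_k$ be the ratio of the largest radius of these balls to the smallest.

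A *traversal* chooses anchors one at a time, possibly at random. It learns the full ranking from each anchor and nothing else. FRFT is the traversal that always chooses a point of maximum score.

We use three standard facts.

- **Packing.** A ball of radius $ct$ contains at most $(2c+1)^d$ points that are pairwise more than $t$ apart.
- **Cones.** The set $\mathbb R^d\setminus\{0\}$ can be partitioned into $\gamma=O(1)$ cones of angular diameter at most $\pi/6$ [Yao, 1982]. If $y,y'$ share a cone and $\|y'\|\le\|y\|$, then
$$\|y-y'\|\le \|y\|-\|y'\|+\tfrac\pi6\|y'\|\le\|y\|-\tfrac13\|y'\|.\tag{1}$$
- **Well-separated pairs** [Callahan and Kosaraju, 1995]. A finite set $Z\subset\mathbb R^d$ has $O(|Z|)$ pairs of subsets $(A,A')$ with two properties. The diameters of $A$ and $A'$ are at most the distance between them, and every ordered pair of distinct points lies in some $A\times A'$.

### 1.2 Related Work

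**Anchor Selection.** Anchors, or landmarks, underlie the embedding methods of Anderton and Aslam [2019] and Ghosh et al. [2019]. One cannot expect rankings to give Gonzalez's guarantee on covering *radius*. Burkhardt et al. [2024] show that, in general metrics, an ordinal algorithm needs $\Omega(2^t)$ centers to compete with the best $t$ within any constant factor. This is one reason to measure coverage by rank.

**Nets from Ranks.** The closest earlier work is that of Lifshits and Zhang [2009], whose combinatorial nets have our covering condition. They build these nets with a near-linear number of comparisons when the *disorder constant* of Goyal et al. [2008] is bounded. That assumption makes $r_a(b)$ and $r_b(a)$ comparable, and a single outlier can make the constant $\Omega(n)$. The name "rank net" comes from Karbasi et al. [2012], whose bounds depend on the doubling constant of a measure. Haghiri et al. [2017] likewise assume a bounded expansion rate in their analysis of comparison trees. We assume only that the points lie in $\mathbb R^d$.

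**Proximity Algorithms.** Lemma 1 is the finite form of the Besicovitch covering argument [Füredi and Loeb, 1994; Miller et al., 1997]. The use of Turán's theorem in Theorem 2 follows Alon et al. [2013]. Lemma 2 is an ordinal version of search by ring separators [Indyk and Motwani, 1998; Har-Peled and Mendel, 2006], and our grouping step resembles the greedy pair decomposition of Gao and Zhou [2009]. Har-Peled and Mendel also hide nearest neighbors in a rapidly growing sequence, to obtain a quadratic lower bound in non-Euclidean doubling metrics. Theorem 4 uses that idea in the plane, where it is effective only because distances cannot be measured.

## 2 Results

We take the three questions in order.

### 2.1 Ordinal Geometry

Let $\tau$ be the largest number of unit vectors in $\mathbb R^d$ whose pairwise angles all exceed $60^\circ$. It is $2$ on the line and $5$ in the plane.

Suppose each point $w$ of a finite set $W$ is the center of a closed ball $B(w)$. Call a subset of $W$ *independent* if no member lies in the ball of another.

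**Lemma 1.** *(a) No point lies in more than $\tau$ balls of an independent set.*

*(b) There are independent sets $N,Z\subseteq W$ such that the balls of $N$ cover $W$ and every ball $B(w)$ contains a point of $Z$. Both can be computed from knowing which points lie in which balls.*

*Proof.* If $x$ lies in the balls of independent points $a$ and $a'$, then $\delta(a,a')>\max\{\delta(a,x),\delta(a',x)\}$. The angle at $x$ therefore exceeds $60^\circ$, which proves (a).

For (b), order $W$ so that $w$ precedes $w'$ whenever $w\in B(w')$ and $w'\notin B(w)$. Increasing radius is one such order, so a topological sort finds one. To build $Z$, scan forward and keep each point whose ball contains no kept point. To build $N$, scan backward and keep each point that lies in no kept ball.

In either case, if kept points $w,w'$ occur in that order, then $w\notin B(w')$. Also $w'\notin B(w)$, since otherwise $w'$ would have to precede $w$. ∎

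**Proposition 1.** *Every $X^n$ has a $k$-net of at most $\tau m$ anchors. If $k+\tau$ divides $n$, some $X^n$ needs at least $\tau n/(k+\tau)$.*

*Proof.* Apply Lemma 1 to the balls $B_k$. Counting incidences gives $k|N|\le\tau n$.

For the lower bound, surround a tiny cluster of $k$ points by $\tau$ satellites at distance $1$, pairwise more than $1$ apart. Take distant copies of this configuration. A satellite lies in no ball $B_k$ but its own, so it must be an anchor. ∎

### 2.2 Rank-based Traversal

#### 2.2.1 Farthest-Rank-First Traversal

FRFT is within a constant factor of optimal when all neighborhoods have similar radii. When the radii vary, it can be led along a sequence of outliers from the inside out, covering one new point at a time.

**Theorem 1.** *(a) From any start, FRFT reaches a $k$-net within $\min\{n,\,5^d(1+\log_2\Delta_k)\,m\}$ anchors.*

*(b) Let $1\le L\le k$ be an integer and let $8k$ divide $n$. There is a set $X^n\subset\mathbb R$ with $\Delta_k\le3^{L+2}$ on which FRFT needs at least $Lm/8$ anchors, for every start and every way of choosing among equal scores.*

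For example, take $L=k=n/8$. FRFT needs $n/8$ anchors to bring the covering rank below $n/8$, although 16 suffice.

*Proof.* (a) Until a $k$-net is reached, each new anchor lies outside the balls $B_k$ of the earlier ones. Divide the radii into at most $1+\log_2\Delta_k$ ranges $[t,2t]$. Anchors in one range are pairwise more than $t$ apart, so at most $5^d$ of their balls contain any given point. Counting incidences gives the bound.

(b) A *block* has $4k$ points, in three parts:

- the cluster $K=\{0,-1,\dots,-(3k-L-1)\}$;
- the chain $c_j=3^jk$, for $1\le j\le L$;
- the cluster $K'=\{3^{L+1}k+i:0\le i<k\}$, whose last point we call $b$.

A *gadget* consists of a block and its mirror image, with the two points $b$ facing outward and a gap wider than a block between them. Take $m/8$ gadgets, separated by gaps wider than a gadget. Every point ranks its own block first and the rest of its gadget next. All radii lie between $k/4$ and $(3^L+1)k$, which gives the bound on $\Delta_k$.

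Each gadget must receive an anchor. While it has exactly one, its highest score is $8k-1$, at the point $b$ of the other block. That point is therefore the gadget's second anchor. We follow its block, oriented as above, until a $k$-net is reached.

All points of $K'$ now have scores below $k$, so no more are chosen. For the chain,
$$r_b(c_j)=k+L-j\in[k,2k).$$
Anchors outside the block give $c_j$ rank at least $4k$. Anchors in the block to the left of $c_j$ rank all of $K$ ahead of it, and so give it rank at least $2k$.

Suppose the chain anchors so far are $c_1,\dots,c_i$, where $i\ge0$. Each $c_j$ with $j>i$ then has score exactly $k+L-j\ge k$. The traversal must continue, and its next choice from this chain is $c_{i+1}$. By induction it chooses all $L$ chain points. This happens in every gadget. ∎

#### 2.2.2 An Optimal Traversal

The example depends on FRFT insisting on the very highest score. We change the rule as follows.

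**Our Algorithm.** Let $h$ be the largest power of two not exceeding the current covering rank. Choose the next anchor uniformly from the points of score at least $h$.

This rule does not depend on $k$, so one run serves every $k$.

**Theorem 2.** *(a) For every $X^n$ and $k$, this traversal reaches a $k$-net after at most $8\tau m(1+\ln 2k)$ anchors in expectation.*

*(b) If $3k$ divides $n$, every traversal needs at least $\frac m3(\log_2k-2)$ anchors in expectation on some $X^n\subset\mathbb R$.*

*Proof.* (a) Consider the phase with threshold $h$. Let $U$ be the current set of points of score at least $h$, and put $u=|U|$. Join two points of $U$ when either lies in the other's ball $B_h$, and let $e$ be the number of edges.

By Lemma 1(a), independent sets have size at most $\alpha=\tau n/h$. Turán's theorem gives one of size at least $u^2/(u+2e)$. Hence
$$\sum_{a\in U}|B_h(a)\cap U|\ \ge\ u+e\ \ge\ \frac{u^2}{2\alpha}.$$
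Each step thus removes an expected fraction at least $1/(2\alpha)$ of $U$. After $\lceil2\alpha\ln h\rceil$ steps, the expected size of $U$ is at most $n/h$. Each further step removes at least one point, so the phase has expected length at most $2\alpha(1+\ln h)$.

Let $k'$ be the power of two in $(k/2,k]$. Summing over $h=k',2k',\dots$ gives at most
$$4\tau(n/k')(1+\ln2k')\le8\tau m(1+\ln2k).$$

(b) We hide a binary search in each of $m/3$ gadgets. Let $M=3^{k+2}k$. A gadget has clusters $\{0,-1,\dots,-(k-1)\}$ and $\{M,\dots,M+k-1\}$, and $k$ further points
$$c_j=\begin{cases}3^jk,&j\le j^*,\\ M-3^{k+1-j}k,&j>j^*.\end{cases}$$
The index $j^*$ is uniform in $\{1,\dots,k\}$, independently for each gadget. Translate the $g$th gadget by $10^gM$. Label all points from left to right, and perturb the clusters in a fixed way.

Every point ranks its own gadget first, then the earlier gadgets from right to left, then the later ones from left to right. Within a gadget, a cluster point ranks its own cluster first. The point $c_j$ ranks everything to its left first if $j\le j^*$, and everything to its right first otherwise.

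It follows that $c_{j^*}$ has rank at least $k$ from every other point, so it must become an anchor. Also, each ranking reveals at most one bit, and that bit concerns only the anchor's own gadget.

Fix the traversal's random choices and the indices of all gadgets but one. The $t$th anchor in the remaining gadget is determined by $t-1$ bits. So $c_{j^*}$ is among its first $t$ anchors for fewer than $2^t$ values of $j^*$. The expected number of anchors needed there is at least
$$\sum_{t=0}^{\lfloor\log_2k\rfloor}\left(1-\frac{2^t}k\right)\ge\log_2k-2.$$
Sum over the gadgets, and take an input that attains at least the average. ∎

### 2.3 Active Learning

Comparisons at points that are not anchors let us remove the factor $\log k$. They also let us avoid sorting the collection from each anchor.

**Theorem 3.** *For each fixed $d$, there is a randomized polynomial-time algorithm that makes $O(n\log m+m^2\log^2m)$ comparisons and, with probability at least $1-2/n$, returns a $k$-net of $O(m)$ anchors. It also assigns to each point $x$ an anchor $a$ with $r_a(x)<k$.*

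**General Approach.** We can afford to measure the neighborhoods of only about $m$ points, so we must decide which points matter before measuring them. We first find $O(m)$ reference points and locate every point approximately among them. This divides the data into $O(m)$ classes, each with a center. We then cover each class from the outside in. The main work is to show that a class needs only $O(1)$ anchors, however many scales it spans.

#### 2.3.1 Locating a Point

**Lemma 2.** *Let $Z\subseteq X^n$ be nonempty, and suppose the ranking of $Z$ from each of its members is known. For any $x\in X^n$, we can find $z\in Z$ with $\delta(x,z)\le2\delta(x,Z)$ using $O(\log(2|Z|))$ comparisons.*

*Proof.* We may assume $x\notin Z$. Put $T=5^d$. A *ladder* at $p\in Z$ is a sequence $v_0,\dots,v_{2T}$ in $Z\setminus\{p\}$, in increasing distance from $p$, such that $\delta(v_i,p)<\delta(v_i,v_j)$ whenever $i<j$. Ladders can be recognized from the known rankings. The $T+1$ points $v_i,\dots,v_{i+T}$ are pairwise more than $\delta(p,v_i)$ apart, so packing gives
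$$\delta(p,v_{i+T})>2\delta(p,v_i).\tag{2}$$

Choose $\lambda=O(1)$ so that every finite subset of $\mathbb R^d$ splits into at most $\lambda$ parts, each with at most a fifth of its diameter. Put $\beta=\frac12\lambda^{-(2T+1)}$.

We claim that for every $U\subseteq Z$ with $|U|\ge2/\beta$, there is a point $p$ with a ladder such that both
$$U_{\rm in}=\{u\in U:\delta(p,u)\le\delta(p,v_0)\},\qquad U_{\rm out}=\{u\in U:\delta(p,u)\ge\delta(p,v_{2T})\}$$
have at least $\beta|U|$ points.

Let $U_0$ be a subset of $U$ of size $\lceil|U|/2\rceil$ with the least possible diameter $D_0$. Choose $U_0\supseteq U_1\supseteq\dots\supseteq U_{2T+1}$ with $|U_{j+1}|\ge|U_j|/\lambda$ and diameters $D_{j+1}\le D_j/5$. The last set has at least $\beta|U|\ge2$ points. Take $p$ in it, and let $v_i$ be the point of $U_{2T+1-i}$ farthest from $p$.

The farthest point of $U_j$ from $p$ is at distance between $D_j/2$ and $D_j$. The distances $\delta(p,v_i)$ therefore grow by a factor of at least $5/2$ at each step, and the $v_i$ form a ladder. The set $U_{\rm in}$ contains $U_{2T+1}$. The set $U\setminus U_{\rm out}$ has diameter at most $2D_1<D_0$, so it has fewer than $\lceil|U|/2\rceil$ points. This proves the claim.

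Now start with $U=Z$. Find such a pivot $p$ and ladder by exhaustive search, which needs no comparisons. Ask whether $\delta(p,x)<\delta(p,v_T)$. If so, discard $U_{\rm out}$, and otherwise discard $U_{\rm in}$. By (2) and the triangle inequality, every discarded $u$ satisfies $\delta(x,p)\le2\delta(x,u)$.

After $O(\log(2|Z|))$ rounds, fewer than $2/\beta$ points remain. Return the point nearest to $x$ among these and the pivots. The true nearest point either remains or was discarded in favor of a pivot at most twice as far from $x$. ∎

#### 2.3.2 Building the Net

**Step 1: Sampling Neighborhoods.** Let $\ell=\lceil8\ln n\rceil$. If $k\le2\ell$, take $S=X^n$ and reset $\ell=k$. Otherwise, put each point in $S$ independently with probability $2\ell/k$.

In the second case, Chernoff's bound shows that a given ball $B_k(x)$ has fewer than $\ell$ sample points with probability at most $e^{-\ell/4}\le n^{-2}$. It also shows that $|S|>4m\ell$ with probability at most $1/n$. So in either case, with probability at least $1-2/n$,
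$$|S|\le4m\ell\qquad\text{and}\qquad|B_k(x)\cap S|\ge\ell\quad\text{for all }x\in X^n.\tag{3}$$
We abort unless $\ell\le|S|\le4m\ell$.

Let $B(x)$ be the smallest closed ball centered at $x$ that contains $\ell$ sample points, and let $R(x)$ be its radius. Under (3), $B(x)\subseteq B_k(x)$. To *measure* $x$ is to find the sample point on the boundary of $B(x)$. Linear-time selection does this with $O(|S|)$ comparisons. Membership in $B(x)$ then costs one comparison.

**Step 2: Choosing Reference Points.** Measure every $s\in S$ and find $B(s)\cap S$. By Lemma 1, we can compute an independent set $Z\subseteq S$ that meets each of these balls. Counting incidences with $S$ gives $|Z|\le\tau|S|/\ell=O(m)$. Sort $Z$ from each of its members.

For any $x\in X^n$ and $s\in B(x)\cap S$, the ball of radius $2R(x)$ about $s$ contains $B(x)$. Thus $R(s)\le2R(x)$, and
$$\delta(x,Z)\le\delta(x,s)+R(s)\le3R(x).\tag{4}$$

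**Step 3: Locating Every Point.** For each $x\in X^n$, use Lemma 2 to find $z_x\in Z$ with $\delta(x,z_x)\le2\delta(x,Z)$. By binary search in the ranking from $z_x$, find the last point $w_x\in Z$ with $\delta(z_x,w_x)\le\delta(z_x,x)$. Possibly $w_x=z_x$.

**Step 4: Forming Classes.** Call two ordered pairs $(z,w),(z',w')\in Z^2$ *parallel* if
$$\max\{\delta(z,z'),\delta(w,w')\}\le\min\{\delta(z,w),\delta(z',w')\}.$$
This amounts to four inequalities, each between distances with a common endpoint. The known rankings therefore decide it.

Choose a maximal family $E$ of pairs, no two of them parallel. Two pairs in the same well-separated product $A\times A'$ are parallel, and there are only $|Z|$ pairs of the form $(z,z)$. Hence $|E|=O(m)$. Assign each $x$ to a member of $E$ parallel to $(z_x,w_x)$. The points assigned to $(z,w)$ form a *class* with center $z$.

**Step 5: Covering Each Class.** While the class is nonempty, make its point $a$ farthest from $z$ an anchor. Measure $a$, assign to it the points of the class that lie in $B(a)$, and remove them.

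**Lemma 3.** *Step 5 chooses $O(1)$ anchors from each class.*

*Proof.* Consider the class of $(z,w)$. Put the origin at $z$ and let $\sigma=\delta(z,w)$, which may be zero.

*The shape of the class.* For $x$ in the class, write $\sigma_x=\delta(z_x,w_x)$ and $t_x=\delta(x,z_x)$, so that $\sigma_x\le t_x$. Since the pairs are parallel,
$$\|z_x\|\le\min\{\sigma,\sigma_x\}\qquad\text{and}\qquad\sigma/3\le\sigma_x\le3\sigma.$$
We have $\|x\|\ge\delta(x,Z)\ge t_x/2$ and $\|x\|\le2t_x\le4\delta(x,Z)$. With (4), these give
$$\sigma/6\le\|x\|\le12R(x).\tag{5}$$

Let $D$ be the largest norm in the class, attained at $x$. By the choice of $w_x$, every $v\in Z$ has either $\delta(z_x,v)\le\sigma_x$ or $\delta(z_x,v)>t_x\ge D-\sigma$. Consequently
$$\|v\|\le4\sigma\quad\text{or}\quad\|v\|>D-2\sigma\qquad\text{for every }v\in Z.\tag{6}$$

*Few anchors at each scale.* A later anchor lies outside the ball of an earlier anchor $a$. By (5), it is more than $\|a\|/12$ from $a$. So for any $t>0$, at most $\kappa=49^d$ anchors of the class have norm in $[t,2t]$.

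*Few sample points at intermediate scales.* Let $G=\{y:12\sigma<\|y\|<D/4\}$. We claim that
$$|S\cap G|\le\gamma\ell.\tag{7}$$
Take $s\in S\cap G$. Its ball contains some $v\in Z$. By (6), either $\|v\|\le4\sigma$ or $\|v\|>D-2\sigma>2\|s\|$. In both cases $R(s)\ge\|s\|-4\sigma$.

Now let $s$ be the outermost point of $S\cap G$ in one of the $\gamma$ cones. Any other such point $s'$ in that cone has $\|s'\|>12\sigma$, so (1) puts it in $B(s)$. This ball holds exactly $\ell$ sample points, which proves (7).

*Few anchors in each cone.* Fix a cone, and list its anchors in the order chosen as $b_1,\dots,b_q$. Their norms decrease. For $i<q$ we have $b_{i+1}\notin B(b_i)$, so (1) gives $R(b_i)<\|b_i\|-\|b_{i+1}\|/3$. Therefore
$$B(b_i)\subseteq A_i:=\{y:\|b_{i+1}\|/3<\|y\|<2\|b_i\|\}.$$

The annulus $A_i$ lies in $G$ unless $\|b_i\|>D/8$ or $\|b_{i+1}\|<36\sigma$. The first holds for at most $3\kappa$ indices. By (5), the second holds for at most $8\kappa$.

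Each point $y$ lies in at most $3\kappa+1$ of the annuli. Indeed, among the indices with $y\in A_i$, all but the first satisfy $\|y\|/2<\|b_i\|<3\|y\|$.

Every $A_i$ contains at least $\ell$ sample points. Counting incidences and using (7),
$$(q-1-11\kappa)\,\ell\le(3\kappa+1)\,\gamma\ell.$$
Thus $q=O(1)$. There are $\gamma$ cones, and at most one more anchor at the origin. ∎

*Proof of Theorem 3.* Under (3), each point is assigned to an anchor $a$ with that point in $B(a)\subseteq B_k(a)$. So the anchors form a $k$-net. By Lemma 3, there are $O(|E|)=O(m)$ of them.

Step 2 makes $O(|S|^2+m^2\log m)$ comparisons, Step 3 makes $O(n\log m)$, and Step 5 makes $O(n+m|S|)$. The other steps make none. Since $|S|=O(m\log n)$, the total is $O(n\log m+m^2\log^2n)$. If $m\le n^{1/3}$, the second term is $O(n)$. Otherwise $\log n\le3\log m$. This gives the stated bound, and every step takes polynomial time for fixed $d$. ∎

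**Discussion.** Concatenating the nets for $k=\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots$ gives, with high probability, an ordering whose first $t$ points have covering rank $O(n/t)$ for every $t$. This is the rank analogue of Gonzalez's guarantee. By Theorem 2(b), no traversal can provide it.

#### 2.3.3 A Lower Bound in the Plane

Up to logarithmic factors, the algorithm spends $m$ comparisons on each of $m$ neighborhoods. This cannot be avoided. A chain of outliers can turn through a right angle while almost every comparison suggests that it is straight, and the point at the corner must then be an anchor.

**Theorem 4.** *Let $d\ge2$. Suppose a randomized algorithm makes at most $Q$ comparisons and, for every $X^n\subset\mathbb R^d$, returns a $k$-net of at most $n/8$ anchors with probability at least $1/2$. Then*
$$Q\ge\max\{n/8,\ m^2/36\}.$$

Once $k$ exceeds a constant depending on $d$, the algorithm of Theorem 3 meets this hypothesis. It is therefore optimal within a factor $O(\log^2m)$.

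*Proof.* The *reference input* has $x_j=(3^j,0)$. The ranking from $x_j$ lists the indices in the order
$$j,\ j-1,\ \dots,\ 1,\ j+1,\ \dots,\ n.\tag{8}$$

Let $n'=\lfloor n/2\rfloor$. Choose a uniform $k$-element set $H\subseteq\{1,\dots,n'\}$ and, independently, a uniform index $c\in\{n'+1,\dots,n\}$. Let $J=\{j\le n:c<j\le c+k\}$. Put $y_j=n+j$ for $j\in H$, and $y_j=j$ otherwise. The *modified input* is
$$x_j=\begin{cases}(M_j,\ y_j),&j\le c,\\ (0,\ M_j),&j\in J,\\ (M_j,\ M_j),&j>c+k,\end{cases}$$
where $M_1,M_2,\dots$ all exceed $2n$ and are chosen in turn, each sufficiently large.

When $M_j$ is large enough, every earlier point ranks $x_j$ last among $x_1,\dots,x_j$. Expanding squared distances shows how $x_j$ ranks the earlier points. In the three cases, it does so by decreasing first coordinate, decreasing second coordinate, and decreasing coordinate sum.

Thus (8) still holds for every $j\notin J$. For $j\in J$, the only change is that the indices of $H$ move, in their existing order, to just ahead of $c$.

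Every $k$-net of the modified input contains $x_c$, because its rank from any other $x_j$ is at least $k$:

- for $j<c$, the rank is $c-1\ge k$;
- for $j\in J$, all $k$ points of $H$ precede it;
- for $j>c+k$, the rank is $j-c>k$.

A comparison has different answers on the two inputs only if it is made at a point of $J$ and involves a point of $H$. For a fixed comparison, this has probability at most
$$\frac{k}{n-n'}\cdot\frac{2k}{n'}\le\frac9{m^2}.$$

Fix the algorithm's random choices, and let $N_0$ be its output on the reference input. Except with probability at most $9Q/m^2$, it receives the same answers on the modified input and again returns $N_0$. That output is acceptable only if $|N_0|\le n/8$ and $c\in N_0$, which has probability at most $1/4$. Averaging over the random choices gives $1/2\le9Q/m^2+1/4$, so $Q\ge m^2/36$.

For the linear bound, instead move one uniformly chosen point of the reference input very far away. It must be an anchor. The reference run examines it with probability at most $3Q/n$. A fixed output of at most $n/8$ points contains it with probability at most $1/8$. Hence $Q\ge n/8$. ∎

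**kNN Identification.** Anderton [2017, Section 3.3.2] asks whether low dimension lets us find all nearest neighbors with fewer than quadratically many triples. For exact answers on arbitrary inputs, it does not.

**Corollary 1.** *Finding the nearest neighbor of every point of a planar set, with probability at least $1/2$, requires $\Omega(n^2)$ comparisons.*

*Proof.* Use the same construction with $k=1$. Unless $c=n$, the nearest neighbor of $x_{c+1}$ is the single point of $H$. The reference output names it with probability at most $1/n'$. So $1/2\le9Q/n^2+1/n'+1/(n-n')$. ∎

Both lower bounds are specific to ordinal data. With numerical distances, $(d+1)n$ measurements determine the whole configuration by trilateration.

## 3 Proposed Work

Three questions remain. The first is to close the logarithmic gap between Theorems 3 and 4. The second is to find the cost of a net when the ratio of the largest distance to the smallest is bounded, since Theorem 4 uses at least exponential ratios. The third is practical. The constants in Theorem 3 grow very quickly with $d$, whereas the rule of Theorem 2 is a one-line change to FRFT. We have not tested whether that change improves the resulting embeddings.

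## 4 Conclusion

Farthest-rank-first traversal builds nearly optimal rank nets when neighborhoods have similar radii, but it can fail badly when they do not. Choosing at random among the worst-covered points gives the best possible traversal up to a constant factor. Optimal nets require comparisons at points other than the anchors. In every fixed dimension $d\ge2$, and for $k$ above a constant, their worst-case cost is $n+(n/k)^2$ comparisons up to logarithmic factors.
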